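# Sharp Eigenvalue-Based Rates for Decentralized Temporal-Difference Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite-sample bounds of Sun, Wang, Giannakis, Yang and Yang for decentralized TD(0) are stated through the eigenvalues of the mean update matrix, but their proofs use its symmetric part. On a fixed problem, as the stepsize $\alpha$ tends to zero, the eigenvalues do determine the mean-square convergence rate. We find what fraction of this eigenvalue rate can be guaranteed at a given stepsize. With $p\ge2$ features, discount factor $\gamma$ and i.i.d. samples, the worst-case fraction is

$$(1+o(1))\,\Big[\tanh\frac{\log(1/\alpha)}{4p}\Big]^{\kappa},\qquad \kappa=\frac2\pi\arcsin\gamma,$$

as $\alpha\to0$, uniformly in $p$ and $\gamma$. For fixed $\gamma$ and Markovian samples with mixing time $\tau\gg\log p$, the same law holds with $\alpha\tau$ in place of $\alpha$. Guaranteeing any constant fraction of the eigenvalue rate therefore requires a stepsize exponentially small in $p$. We also show that the worst-case steady-state error under i.i.d. sampling exceeds the eigenvalue prediction by a factor of order exactly $p^\kappa$. The upper bounds are finite-sample bounds, and the lower bounds are explicit Markov chains that work on every communication network.

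## 1 INTRODUCTION

Policy evaluation asks for the expected discounted reward of a fixed policy, and it is a subroutine of many reinforcement learning methods. Its standard tool is temporal-difference (TD) learning [19], usually combined with a linear model in $p$ features [21]. In the multi-agent version, the agents observe a common state, receive private rewards, and average their estimates with those of their neighbors [5, 18].

On average, one step of TD(0) multiplies the error by $I-\alpha A$, where the $p\times p$ matrix $A$ is in general not symmetric. Two numbers are used to describe the resulting speed:

$$\mu:=\lambda_{\min}\Big(\frac{A+A^\top}{2}\Big),\qquad a:=\min_i\operatorname{Re}\lambda_i(A).$$

Always $\mu\le a$, with equality when the underlying Markov chain is reversible.

Most finite-sample analyses obtain their fast rates from $\mu$ or from a lower bound on it; see [2] and, more recently, [13, 15]. For averaged iterates there are also bounds that avoid this quantity [12]. Other analyses work with the solution of a Lyapunov equation [6, 17] or with $a$ itself [3, 16], at the price of a prefactor or condition number that depends on $A$. On the asymptotic side, Hu and Syed [10] showed that on each fixed problem the second-moment recursion has spectral radius $1-2\alpha a+o(\alpha)$. Guo and Hu [8] extended this to decentralized TD(0). These expansions do not say how small $\alpha$ must be.

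The work of Sun et al. [18] lies between the two viewpoints. Its i.i.d. bound is stated through the largest eigenvalue of $\bar H=-A$. It has no prefactor, and it covers all stepsizes up to a constant multiple of that eigenvalue's magnitude. The proof, however, bounds a quadratic form by the eigenvalue, which is valid when the eigenvalue is read as $-\mu$. This raises the question of how far such bounds can be improved from $\mu$ toward $a$. We answer it with matching upper and lower bounds.

- **c1)** We show that every TD matrix has a quadratic Lyapunov function with condition number at most $\chi$ and decay rate $a\tanh^\kappa(\log\chi/4p)$, for every $\chi>1$. This yields finite-sample bounds in terms of $a$, with stepsize conditions that involve neither $a$ nor $\mu$.
- **c2)** We construct problems on which these rates are attained, including the leading constant, under both i.i.d. and Markovian sampling. The slowdown persists for all time, so no prefactor can absorb it.
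- **c3)** We determine the worst-case steady-state error under i.i.d. sampling up to an absolute constant.

Several ingredients are classical. Diagonal rescaling of a Schur form is a textbook device [9]. The triangular matrix behind our examples is the extremal matrix of Davies and Simon [4], and its fractional powers are sectorial as in Kato's theory [11]. A link between the angle of a sector and a power law appears in the completeness theorems of [7]. The sensitivity of non-normal spectra to small perturbations is the theme of [20]. We handle Markovian noise through the Poisson equation [1].

## 2 DECENTRALIZED POLICY EVALUATION

A *problem* consists of the following data:

- a finite, irreducible and aperiodic Markov chain with transition matrix $P$ and stationary distribution $\pi$;
- a discount factor $\gamma\in(0,1)$;
- features $\phi(s)\in\mathbb R^p$ that span $\mathbb R^p$ and satisfy $\|\phi(s)\|\le1$;
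- local rewards $R_m(s,s')\in[0,r_{\max}]$ for agents $m=1,\dots,M$.

At time $k$, all agents see the same transition $(s_k,s_k')$. In the *i.i.d. setting*, the transitions are independent with law $\pi(s)P(s,s')$. In the *Markovian setting*, they follow one trajectory, so $s_k'=s_{k+1}$. We write $\mathbb E_\pi$ for expectation over a stationary transition, and set

$$d_k:=\phi(s_k)-\gamma\phi(s_k'),\quad A_k:=\phi(s_k)d_k^\top,\quad A:=\mathbb E_\pi A_k,\quad \Sigma:=\mathbb E_\pi[\phi(s_k)\phi(s_k)^\top].$$

Unmarked norms are Euclidean or spectral. Note that $a\le\|A\|\le2$.

### 2.1 Decentralized TD(0) and Its Average

Let $W$ be doubly stochastic with $\lambda_2:=\|W-\mathbf 1\mathbf 1^\top/M\|<1$. From deterministic initial values, the agents run

$$\theta_m(k+1)=\sum_{m'}W_{mm'}\theta_{m'}(k)+\alpha\big[R_m(s_k,s_k')\phi(s_k)-A_k\theta_m(k)\big].$$

Let $\bar r_k$ be the average of the local rewards, and let $\theta^*$ solve $A\theta^*=\mathbb E_\pi[\bar r_k\phi(s_k)]$. The error of the network average, $\tilde\theta_k:=\frac1M\sum_m\theta_m(k)-\theta^*$, obeys

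$$\tilde\theta_{k+1}=(I-\alpha A_k)\tilde\theta_k+\alpha\delta_k\phi(s_k),\qquad \delta_k:=\bar r_k-d_k^\top\theta^*. \tag{1}$$

Here $\mathbb E_\pi[\delta_k\phi(s_k)]=0$ and $|\delta_k|\le b:=r_{\max}+2\|\theta^*\|$. We put $\sigma^2:=\mathbb E_\pi\|\delta_k\phi(s_k)\|^2$.

Let $\Delta_k$ be the Frobenius norm of the agents' deviations from their average. As in [18, Theorem 1], one has $\Delta_{k+1}\le(\lambda_2+2\alpha)\Delta_k+\alpha\sqrt M r_{\max}$. For $\alpha\le(1-\lambda_2)/4$, it follows that

$$\|\theta_m(k)-\theta^*\|^2\le2\|\tilde\theta_k\|^2+4e^{-4\alpha k}\Delta_0^2+\frac{16\alpha^2Mr_{\max}^2}{(1-\lambda_2)^2}. \tag{2}$$

The middle term decays at least as fast as $e^{-2\alpha ak}$. Our upper bounds on $\tilde\theta_k$ thus pass to every agent with the same rate. Conversely, if the agents have equal rewards and equal initial values, then each local estimate equals the average. Our lower bounds therefore hold for every agent and every $W$, and it suffices to study (1).

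### 2.2 The Mean-Square Rate

The initial error in (1) is propagated by $\Gamma_k:=(I-\alpha A_{k-1})\cdots(I-\alpha A_0)$. With $s_0\sim\pi$, define the *mean-square rate*

$$\Lambda:=-\limsup_{k\to\infty}\frac1k\log\mathbb E\|\Gamma_k\|_F^2 .$$

Any bound of the form $\mathbb E\|\tilde\theta_k\|^2\le Ce^{-\lambda k}\|\tilde\theta_0\|^2+C'$, valid for all $k$ and $\tilde\theta_0$, must have $\lambda\le\Lambda$. The *eigenvalue rate* is $2\alpha a$, and our object of study is the ratio $\Lambda/(2\alpha a)$. Throughout, let

$$\kappa:=\frac2\pi\arcsin\gamma,\qquad F(L):=\Big[\tanh\frac L{4p}\Big]^\kappa,\qquad \mathcal C_\kappa:=\{re^{it}:r\ge0,\ |t|\le\kappa\pi/2\}.$$

The exponent $\kappa$ enters through the following standard facts (cf. [2, 21]), proved in Appendix A.

**Lemma 1.** *For $y\in\mathbb C^p$, we have $y^*Ay\in\mathcal C_\kappa$ and $\operatorname{Re}y^*Ay\ge(1-\gamma)y^*\Sigma y$. For $\theta\in\mathbb R^p$,*

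$$\mathbb E_\pi\|A_k\theta\|^2\le\mathbb E_\pi(d_k^\top\theta)^2\le2\theta^\top A\theta\le4\theta^\top\Sigma\theta .$$

## 3 MATCHING UPPER AND LOWER BOUNDS

We begin with two deterministic results. The first trades the conditioning of a Lyapunov function against its decay rate. Its proof is in Appendix B.

**Theorem 1.** *For every problem and every $\chi>1$, there is a real symmetric matrix $Q$ with*

$$I\preceq Q\preceq\chi I,\qquad A^\top Q+QA\succeq2aF(\log\chi)\,Q .$$

The second identifies the extremal matrices. Let $B$ be the $p\times p$ upper triangular matrix with $1$ on the diagonal and $2$ everywhere above it. All eigenvalues of its fractional powers equal $1$. These powers nevertheless have very accurate approximate eigenvalues far below $1$.

**Lemma 2.** *Let $\kappa'\in(0,1)$, $L\ge3$ and $f:=\tanh^{\kappa'}(L/4p)$. Then $y^*B^{\kappa'}y\in\mathcal C_{\kappa'}$ for all $y\in\mathbb C^p$, and some real unit vector $v$ satisfies*

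$$\|B^{\kappa'}v-fv\|\le4fe^{-L/2}.$$

The proof is in Appendix C. We now apply these two results to each sampling model.

### 3.1 The I.I.D. Setting

**Theorem 2.** *Let $0<\alpha\le1/2$ and $\chi>1$, and put $\lambda:=2\alpha aF(\log\chi)/(1+2\alpha\chi)$. For every problem, all $k$ and all $\theta$, we have $\mathbb E\|\Gamma_k\theta\|^2\le\chi e^{-\lambda k}\|\theta\|^2$. Moreover,*

$$\mathbb E\|\tilde\theta_k\|^2\le2\chi e^{-\lambda k}\|\tilde\theta_0\|^2+36\,p^\kappa\,\frac{\alpha\sigma^2}{a}.$$

The proof is in Appendix D. The parameter $\chi$ belongs to the analysis only, so it can be optimized for each $k$. The next theorem, proved in Appendix E, shows that both the rate and the error floor are sharp.

**Theorem 3.** *Let $p\ge2$, $\gamma\in(0,1)$ and $0<\alpha\le1/2$.*

*(a) For each $\varepsilon\in(0,1/2]$, there are a problem with zero rewards and a unit vector $v$ such that, for all $k$,*

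$$\mathbb E\|\Gamma_kv\|^2\ge\Big[1-2e^{4\varepsilon}\alpha a\,F\Big(\log\frac{32}{\alpha\varepsilon^2}\Big)\Big]^k .$$

*(b) There is a problem, not depending on $\alpha$, with $\sigma>0$ and $\mu\le4ap^{-\kappa}$, such that from $\tilde\theta_0=0$,*

$$\lim_{k\to\infty}\mathbb E\|\tilde\theta_k\|^2\ge\frac{p^\kappa}{24}\cdot\frac{\alpha\sigma^2}{a}.$$

*In both problems, every eigenvalue of $A$ equals $a$, and $(1-\gamma^2)/(25p)\le a\le1/20$.*

Theorems 2 and 3 combine into our main result for this setting; see Appendix H.

**Proposition 1.** *As $\alpha\to0$, uniformly in $p\ge2$ and $\gamma\in(0,1)$,*

$$\inf\frac{\Lambda}{2\alpha a}=\Big(1+O\Big(\frac{\log\log(1/\alpha)}{\log(1/\alpha)}\Big)\Big)\Big[\tanh\frac{\log(1/\alpha)}{4p}\Big]^\kappa,$$

*where the infimum is over all problems with $p$ features and discount factor $\gamma$.*

**Remark 1.** In the examples, the mean $\mathbb E\Gamma_k=(I-\alpha A)^k$ eventually decays as the eigenvalues predict, so the lasting slowdown is caused by sampling. Informally, the noise has relative size $\sqrt\alpha$. It makes the vector in Lemma 2 act as a true eigenvector once $e^{-L/2}\lesssim\sqrt\alpha$.

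**Remark 2.** Read literally with the eigenvalues of $\bar H$, Theorem 2 of [18] would give $\Lambda\ge\alpha a$ whenever $\alpha\le a/136$. Take $\alpha=(1-\gamma^2)/(3400p)$ and $\varepsilon=1/2$ in Theorem 3(a). This stepsize is admissible, yet $\Lambda/(\alpha a)=O((\log p/p)^\kappa)$ as $p\to\infty$ with $\gamma$ fixed. The literal reading therefore fails, even with an arbitrary prefactor. On the other hand, rates of order $\alpha\mu$ can be improved. On the problems of Theorem 3(b), Theorem 2 exceeds them by a factor of order at least $\min\{p,\log(1/\alpha)\}^\kappa$.

### 3.2 The Markovian Setting

We say that a chain has *mixing time at most $\tau$*, for an integer $\tau\ge1$, if any two rows of $P^\tau$ are within total variation distance $1/4$. A worst-case statement needs a stepsize condition that does not deteriorate as $a$ or $\mu$ tends to zero. We obtain one in Appendix F from a state-dependent Lyapunov function.

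**Theorem 4.** *Suppose the mixing time is at most $\tau$. Let $\chi\ge2$ and $\varepsilon\in(0,1/4]$ satisfy*

$$\alpha\tau\chi\le\varepsilon^2(1-\gamma)^2/2000, \tag{3}$$

*and put $\lambda:=2(1-2\varepsilon)\alpha aF(\log\chi)$. From any initial state, $\mathbb E\|\Gamma_k\theta\|^2\le(2\chi/\varepsilon)e^{-\lambda k}\|\theta\|^2$. Moreover, for an absolute constant $C$,*

$$\mathbb E\|\tilde\theta_k\|^2\le\frac{4\chi}{\varepsilon}e^{-\lambda k}\|\tilde\theta_0\|^2+C\,p^\kappa\,\frac{\alpha\tau b^2}{(1-\gamma)a}.$$

Correlation can amplify the noise variance by a factor of $\tau$. The following lower bound, proved in Appendix G, uses all of this amplification.

**Theorem 5.** *Let $p\ge2$, $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2]$. Let $\tau\ge\log(2p)/(\varepsilon\sqrt{1-\gamma^2})$ be an integer, and let $0<\alpha\le1/(2\tau)$. There is a problem with mixing time at most $\tau$ and $a\ge\varepsilon(1-\gamma^2)^2/(8000p^{7/2})$ for which*

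$$\Lambda\le2e^{5\varepsilon}\alpha a\,F\Big(\log\frac{128}{\alpha\tau\varepsilon^2}\Big).$$

The two bounds again match; see Appendix H.

**Proposition 2.** *Fix $\gamma$, and let $p\ge2$, $\alpha$ and $\tau$ vary so that $\alpha\tau\to0$ and $\tau/\log(2p)\to\infty$. Then*

$$\inf\frac{\Lambda}{2\alpha a}=(1+o(1))\Big[\tanh\frac{\log(1/(\alpha\tau))}{4p}\Big]^\kappa,$$

*where the infimum is over all problems with $p$ features, discount factor $\gamma$ and mixing time at most $\tau$.*

## 4 NUMERICAL ILLUSTRATION

Take $\alpha=e^{-cp}$ and let $p\to\infty$. By Proposition 1, the guaranteed fraction of the eigenvalue rate tends to $\tanh^\kappa(c/4)$. It reaches one half at $c_{1/2}=4\operatorname{artanh}(2^{-1/\kappa})$. The table evaluates these formulas.

| $\gamma$ | $\kappa$ | $c_{1/2}$ |
|---|---|---|
| 0.5 | 0.333 | 0.50 |
| 0.9 | 0.713 | 1.59 |
| 0.99 | 0.910 | 2.02 |

At $\gamma=0.9$, for example, guaranteeing half the eigenvalue rate requires $\log(1/\alpha)$ to be about $1.59p$. With a stepsize polynomially small in $p$, the guaranteed fraction is of order $(\log p/p)^{\kappa}$.

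## 5 CONCLUSIONS

We determined how far finite-sample bounds for decentralized TD(0) can be improved toward the eigenvalue rate. The answer depends on the discount factor through the angle of a sector, and on the dimension and stepsize through the ratio $\log(1/\alpha)/p$. Our results concern mean-square convergence, and we have not determined the corresponding almost-sure rate. For chains that mix in $O(\log p)$ steps, Theorem 4 remains valid, but we do not claim that its rate is sharp.

# Supplementary Materials

## A Proof of Lemma 1

Put $u(s):=\phi(s)^\top y$. Then $y^*Ay=y^*\Sigma y-\gamma\mathbb E_\pi[\overline{u(s_k)}u(s_k')]$. By stationarity and the Cauchy–Schwarz inequality, the last expectation has modulus at most $y^*\Sigma y$. Hence $y^*Ay$ lies in the disk with center $y^*\Sigma y$ and radius $\gamma y^*\Sigma y$. This disk lies in the sector of half-angle $\arcsin\gamma$, and its points have real part between $(1-\gamma)y^*\Sigma y$ and $2y^*\Sigma y$.

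For real $\theta$, we have $\|A_k\theta\|\le|d_k^\top\theta|$. Expanding the square gives $\mathbb E_\pi(d_k^\top\theta)^2=2\theta^\top A\theta-(1-\gamma^2)\theta^\top\Sigma\theta$. ∎

## B Proof of Theorem 1

Write $A=UTU^*$ with $U$ unitary and $T$ upper triangular. Let $T(\zeta)$ be the upper triangular matrix with entries $T_{ij}\zeta^{j-i}$. For $\zeta\ne0$ it equals $D_\zeta^{-1}TD_\zeta$, where $D_\zeta:=\operatorname{diag}(1,\zeta,\dots,\zeta^{p-1})$. Fix a unit vector $y\in\mathbb C^p$, and consider the polynomial $h(\zeta):=y^*T(\zeta)y$.

When $|\zeta|=1$, the matrix $D_\zeta$ is unitary, so Lemma 1 gives $h(\zeta)\in\mathcal C_\kappa$ and $\operatorname{Re}h(\zeta)>0$. The sector is an intersection of two half-planes. By the maximum principle, both properties therefore hold on the whole unit disk. Also, $h(0)$ is a convex combination of eigenvalues of $A$, so $\operatorname{Re}h(0)\ge a$.

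The function $g:=h^{1/\kappa}$ is analytic in the disk with $\operatorname{Re}g\ge0$. The Schwarz–Pick lemma gives $|g'|\le2\operatorname{Re}g/(1-|\zeta|^2)$. Since $|\arg h|\le|\arg g|\le\pi/2$,

$$|h'|=\kappa|h|\frac{|g'|}{|g|}\le\frac{2\kappa|h|\cos(\arg g)}{1-|\zeta|^2}\le\frac{2\kappa\operatorname{Re}h}{1-|\zeta|^2}.$$

Integrate the derivative of $\log\operatorname{Re}h$ from $0$ to $\rho:=\chi^{-1/(2p)}$. This yields

$$\operatorname{Re}h(\rho)\ge a\Big(\frac{1-\rho}{1+\rho}\Big)^\kappa=aF(\log\chi)=:x.$$

As $y$ was arbitrary, $T(\rho)+T(\rho)^*\succeq2xI$. Multiplying by $D_\rho^{-1}$ on both sides shows that $Q_0:=UD_\rho^{-2}U^*$ satisfies $A^\top Q_0+Q_0A\succeq2xQ_0$. Also $I\preceq Q_0\preceq\chi I$. Since $A$ is real, the entrywise conjugate $\overline{Q_0}$ satisfies the same inequalities. Take $Q:=(Q_0+\overline{Q_0})/2$. ∎

## C Proof of Lemma 2

Let $N$ be the nilpotent matrix with ones on the first superdiagonal. Then $B=(I+N)(I-N)^{-1}$, so $B^{\kappa'}=\Psi(N)$ with $\Psi(\zeta):=((1+\zeta)/(1-\zeta))^{\kappa'}$. This function has real Taylor coefficients and maps the open unit disk into $\mathcal C_{\kappa'}$. For $\rho<1$, comparing Fourier coefficients gives

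$$y^*\Psi(\rho N)y=\frac1{2\pi}\int_0^{2\pi}\Psi(\rho e^{it})\Big|\sum_ly_le^{-ilt}\Big|^2dt\in\mathcal C_{\kappa'}.$$

Letting $\rho\uparrow1$ proves the first claim.

Next, put $w:=\tanh(L/4p)$ and $K:=(B-wI)(B+wI)^{-1}$. Since $B+B^\top=2\mathbf 1\mathbf 1^\top$, the matrix

$$I-K^\top K=4w(B+wI)^{-\top}\mathbf 1\mathbf 1^\top(B+wI)^{-1}$$

has rank one. Thus $p-1$ singular values of $K$ equal $1$. The remaining one is $|\det K|=((1-w)/(1+w))^p=e^{-L/2}$. Consequently, some real unit vector $v$ satisfies

$$\|(B-wI)v\|=e^{-L/2}\|(B+wI)v\|\le e^{-L/2}\big(\|(B-wI)v\|+2w\big).$$

As $e^{-L/2}\le1/2$, we get $\|(B-wI)v\|\le4we^{-L/2}$.

The formula $z^{\kappa'}=\frac{\sin\pi\kappa'}{\pi}\int_0^\infty t^{\kappa'-1}\frac z{t+z}dt$ gives

$$B^{\kappa'}-w^{\kappa'}I=\Big[\frac{\sin\pi\kappa'}{\pi}\int_0^\infty\frac{t^{\kappa'}}{t+w}(tI+B)^{-1}dt\Big](B-wI).$$

Because $B+B^\top\succeq0$, we have $\|(tI+B)^{-1}\|\le1/t$. The bracket therefore has norm at most $w^{\kappa'-1}$. Applying the identity to $v$ proves the second claim. ∎

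## D Proof of Theorem 2

Take $Q$ from Theorem 1. Put $x:=aF(\log\chi)$, $c:=2\alpha\chi$ and $Y:=Q+cI$. Lemma 1 gives $\mathbb E[A_k^\top YA_k]\preceq(\chi+c)(A+A^\top)$. Hence

$$\mathbb E[(I-\alpha A_k)^\top Y(I-\alpha A_k)]\preceq Y-2\alpha xQ-\alpha\big[c-\alpha(\chi+c)\big](A+A^\top).$$

The bracket is nonnegative because $\alpha\le1/2$. Since $Y\preceq(1+c)Q$, the right side is at most $(1-\lambda)Y$. In particular, $\lambda\le1$. The condition number of $Y$ is at most $\chi$, so independence gives

$$\mathbb E\|\Gamma_k\theta\|^2\le\chi(1-\lambda)^k\|\theta\|^2. \tag{4}$$

Write $\tilde\theta_k=\Gamma_k\tilde\theta_0+\xi_k$, where

$$\xi_k:=\alpha\sum_{j<k}(I-\alpha A_{k-1})\cdots(I-\alpha A_{j+1})\,\delta_j\phi(s_j).$$

Each $\delta_j\phi(s_j)$ is centered and independent of all later transitions, so the summands are orthogonal in $L^2$. If $\Omega$ denotes the covariance of $\delta_j\phi(s_j)$, then

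$$\mathbb E\|\xi_k\|^2=\alpha^2\sum_{j<k}\mathbb E\operatorname{tr}(\Gamma_j\Omega\Gamma_j^\top). \tag{5}$$

Now apply (4) with $\chi=2$. By concavity, $\tanh(\log2/4p)\ge\tanh(\log 2/4)/p\ge1/(6p)$, so $F(\log2)\ge p^{-\kappa}/6$. Therefore

$$\mathbb E\|\xi_k\|^2\le\frac{(1+4\alpha)\alpha\sigma^2}{aF(\log2)}\le18p^\kappa\frac{\alpha\sigma^2}a.$$

The inequality $\|\tilde\theta_k\|^2\le2\|\Gamma_k\tilde\theta_0\|^2+2\|\xi_k\|^2$ completes the proof. ∎

## E Proof of Theorem 3

We first build a family of problems that also serves for Theorem 5. Its parameters are $L\ge3$, $\varepsilon\in(0,1/2]$, $\eta\in(0,1]$ and an integer $n\ge\log(2p)/(\varepsilon\sqrt{1-\gamma^2})$. In particular, $n\ge2$.

**1) The target matrix.** Put $\psi:=\arcsin\gamma$, $\omega:=\arccos\gamma$ and

$$\zeta:=n-(n-1)\gamma e^{-i\omega}=1+(n-1)e^{i\psi}\cos\psi.$$

Then $\operatorname{Re}\zeta\ge n(1-\gamma^2)$ and $\arg\zeta=\psi-\arctan(n^{-1}\tan\psi)>0$. Let $\kappa':=\frac2\pi\arg\zeta$, so that $0<\kappa-\kappa'\le\varepsilon/\log(2p)$.

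Take $f$ and $v$ from Lemma 2, and put $r:=B^{\kappa'}v-fv$. Since $\tanh(L/4p)\ge1/(2p)$,

$$\frac1{2p}\le f\le\min\{1,e^\varepsilon F(L)\},\qquad\|r\|\le4fe^{-L/2}. \tag{6}$$

Choose an orthonormal basis $u_1,\dots,u_{p-1}$ of $v^\perp$ with $r\in\operatorname{span}(v,u_1)$. Let $\nu_1:=\frac12+\frac1{2(p-1)}$ and $\nu_i:=\frac1{2(p-1)}$ for $i>1$. These weights sum to one. Define

$$g_i^\pm:=\frac{v\pm u_i}{\sqrt2},\qquad J:=\sum_{i,\pm}\nu_i\,g_i^\pm(g_i^\pm)^\top=vv^\top+\sum_i\nu_iu_iu_i^\top\preceq I.$$

The matrix $A^\circ:=B^{\kappa'}+\varepsilon f(I-J)$ satisfies $y^*A^\circ y\in\mathcal C_{\kappa'}$ for all $y$. It also satisfies $A^\circ v=fv+r$ and $\operatorname{tr}A^\circ\le2p$. Consider the Hermitian matrix

$$G:=\frac{A^\circ+A^{\circ\top}}{2\operatorname{Re}\zeta}-i\,\frac{A^\circ-A^{\circ\top}}{2\operatorname{Im}\zeta}.$$

The sector condition gives

$$y^*Gy=\frac{\operatorname{Re}(y^*A^\circ y)}{\operatorname{Re}\zeta}+\frac{\operatorname{Im}(y^*A^\circ y)}{\operatorname{Im}\zeta}\ge0.$$

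So $G=\sum_j\beta_jy_jy_j^*$, with at most $p$ terms, $\beta_j>0$ and $\|y_j\|=1$. Moreover, $\sum_j\beta_j\le2p/(n(1-\gamma^2))$, and $\operatorname{Re}(\zeta G)=A^\circ$ entrywise.

**2) The chain.** There is a hub state $o$ with $\phi(o)=0$. From the hub, the chain either stays put or enters one of several disjoint paths. Each path has $n$ states, which are visited in order before the chain returns to $o$. Put $q:=(1-\gamma^2)/(20p)$ and $\bar c:=n+(n-1)\gamma$. The paths are of two kinds.

- For each $j$ and each $l\in\{0,1\}$, a *rotating path* is entered with probability $q\beta_j$. Its $t$-th state has feature $\sqrt\eta\operatorname{Re}(e^{i(\omega t+l\pi/2)}y_j)$.
- For each $g=g_i^\pm$, an *alternating path* is entered with probability $q\eta\varepsilon f\nu_i/\bar c$. Its $t$-th state has feature $(-1)^tg$.

All features have norm at most one. The total entry probability is at most

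$$\frac{4pq}{n(1-\gamma^2)}+\frac qn\le\frac1{4n}.$$

The chain is thus well defined, irreducible and aperiodic. From any state, it is at $o$ after $n$ steps with probability at least $3/4$, so its mixing time is at most $n$. The mean return time $\bar\ell$ to $o$ lies in $[1,5/4]$. The stationary mass of a path state is the entry probability of its path divided by $\bar\ell$.

**3) The TD matrix.** For complex vectors $y,y'$, one has $\operatorname{Re}y\,(\operatorname{Re}y')^\top+\operatorname{Im}y\,(\operatorname{Im}y')^\top=\operatorname{Re}(yy'^*)$. Hence the matrices $A_k$ along the two rotating paths with index $j$ sum to $\eta\operatorname{Re}(\zeta y_jy_j^*)$.

Along an alternating path, the matrices $A_k$ equal $c_tgg^\top$, where $c_t=1+\gamma$ for $t<n$ and $c_n=1$. Note that $\sum_tc_t=\bar c$. With $h:=q\eta/\bar\ell$, we obtain

$$A=h(A^\circ+\varepsilon fJ)=h(B^{\kappa'}+\varepsilon fI),\qquad Av=h\big[(1+\varepsilon)fv+r\big]. \tag{7}$$

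Every eigenvalue of $A$ equals $a=h(1+\varepsilon f)\ge h$. In particular $A$ is invertible, so the features span $\mathbb R^p$. For $\eta=1$ we get $(1-\gamma^2)/(25p)\le a\le1/20$.

**4) Proof of (a).** Take $\eta=1$, $L=\log(32/(\alpha\varepsilon^2))$ and zero rewards. By (6), $\|r\|^2\le\alpha\varepsilon^2f^2/2$.

Let $y=v+\sum_iz_iu_i$ with real $z_i$. Then $(v^\top g_i^\pm)^2=1/2$ and $\sum_\pm(y^\top g_i^\pm)^2=1+z_i^2$. Keeping only the alternating paths and using $\sum_tc_t^2\ge\bar c$ gives

$$\mathbb E(y^\top A_kv)^2\ge\frac{h\varepsilon f}2\sum_i\nu_iz_i^2\ge\frac{h\varepsilon f}4z_1^2.$$

Combine this with (7) and minimize over $z_1$:

$$\begin{aligned}\mathbb E\big(y^\top(I-\alpha A_k)v\big)^2&\ge1-2\alpha h\big[(1+\varepsilon)f+\|r\|+\|r\||z_1|\big]+\tfrac14\alpha^2h\varepsilon fz_1^2\\&\ge1-2\alpha h\big[(1+\varepsilon)f+\|r\|\big]-\frac{4h\|r\|^2}{\varepsilon f}\\&\ge1-2(1+3\varepsilon)\alpha hf.\end{aligned}$$

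By (6), the last expression is at least $\varrho:=1-2e^{4\varepsilon}\alpha aF(L)>0$. Every real vector not orthogonal to $v$ is a multiple of some such $y$. Therefore

$$\mathbb E\big[(I-\alpha A_k)vv^\top(I-\alpha A_k)^\top\big]\succeq\varrho\,vv^\top.$$

By independence and induction, $\mathbb E[\Gamma_kvv^\top\Gamma_k^\top]\succeq\varrho^kvv^\top$. Taking traces proves (a).

**5) Proof of (b).** Take $\eta=1$, $L=4$ and $\varepsilon=1/2$. Since $F(4)\le p^{-\kappa}$, equations (6) and (7) give $\mu\le\|Av\|\le4ap^{-\kappa}$.

Give every agent reward $1$ on leaving either of the first two states of an alternating path, and reward $0$ otherwise. These two states have equal mass and opposite features, so $\theta^*=0$. The noise covariance $\Omega$ is then a positive multiple of $J$. As $\operatorname{tr}J=2$, we have $\Omega=\sigma^2J/2\succeq\sigma^2vv^\top/2$.

Lemma 1 implies $\|I-\alpha A\|\le1$. Hence $\|(I-\alpha A)^jv\|\ge1-j\alpha\|Av\|$. By (5) and Jensen's inequality,

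$$\lim_k\mathbb E\|\tilde\theta_k\|^2\ge\frac{\alpha^2\sigma^2}2\sum_{j\ge0}\big(1-j\alpha\|Av\|\big)_+^2\ge\frac{\alpha\sigma^2}{6\|Av\|}\ge\frac{p^\kappa\alpha\sigma^2}{24a}.\qquad∎$$

## F Proof of Theorem 4

Put

$$x:=aF(\log\chi),\qquad S:=\Sigma+xI,\qquad c:=\frac{8\chi}{\varepsilon(1-\gamma)},\qquad\iota:=\alpha\tau c.$$

Condition (3) gives $\iota\le\varepsilon(1-\gamma)/250$ and $\alpha\tau\le1/56$. Write $\|\theta\|_S^2:=\theta^\top S\theta$.

**1) A Lyapunov matrix adapted to the features.** Theorem 1 implies $\|e^{-tA}\|\le\sqrt\chi e^{-xt}$. Define

$$Y:=I+Y_1,\qquad Y_1:=2x\int_0^\infty e^{2(1-\varepsilon)xt}e^{-tA^\top}e^{-tA}dt.$$

Then $I\preceq Y\preceq(1+\chi/\varepsilon)I$ and $A^\top Y_1+Y_1A=2(1-\varepsilon)xY_1+2xI$. By Lemma 1,

$$A^\top Y+YA=2(1-\varepsilon)xY+2\varepsilon xI+A+A^\top\succeq2(1-\varepsilon)xY+2\varepsilon(1-\gamma)S. \tag{8}$$

Lemma 1 also shows that $\|e^{-zA}\|\le1$ for $|\arg z|\le\arccos\gamma$. This sector contains the disk of radius $t\sqrt{1-\gamma^2}$ about any $t>0$. Cauchy's estimate therefore gives $\|Ae^{-tA}\|\le1/((1-\gamma)t)$. Applying $(1-\gamma)y^\top\Sigma y\le y^\top A^\top y$ to $y=e^{-tA^\top}y_0$ for unit vectors $y_0$ yields

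$$\|\Sigma^{1/2}e^{-tA^\top}\|\le\frac1{(1-\gamma)\sqrt t}.$$

Use this bound up to time $\min\{t,1/x\}$, and the exponential bound for the remaining time. This gives

$$\|\Sigma^{1/2}e^{-tA^\top}\|\le\frac{e\sqrt\chi}{1-\gamma}\big(t^{-1/2}+x^{1/2}\big)e^{-xt}.$$

Integrating, and using $\varepsilon\le1/4$,

$$\|\Sigma^{1/2}Y_1\|\le\frac{e\chi\sqrt x}{1-\gamma}\Big(\sqrt{\frac{2\pi}\varepsilon}+\frac1\varepsilon\Big)\le\frac{7\chi\sqrt x}{\varepsilon(1-\gamma)}.$$

We conclude that

$$\|Y\|\le c,\qquad\|\Sigma^{1/2}Y\theta\|\le c\|\theta\|_S. \tag{9}$$

**2) Absorbing the additive noise.** Define vectors in $\mathbb R^{p+1}$ by $\hat\phi_k:=(\phi(s_k),0)$ and $\hat d_k:=(d_k,-\delta_k/b)$, reading $0/0$ as $0$. Let $\hat A_k:=\hat\phi_k\hat d_k^\top$, and consider

$$z_{k+1}=(I-\alpha\hat A_k)z_k,\qquad z_k=(\theta_k,\beta).$$

The last coordinate $\beta$ stays constant. For $\beta=b$ this is recursion (1), and for $\beta=0$ it gives $\theta_k=\Gamma_k\theta_0$.

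For $z=(\theta,\beta)$, put $|z|_S^2:=\|\theta\|_S^2+\beta^2$. Then

$$\mathbb E_\pi\hat A_k=\operatorname{diag}(A,0),\qquad\|\hat d_k\|\le3,\qquad\mathbb E_\pi(\hat d_k^\top z)^2\le9|z|_S^2. \tag{10}$$

**3) Two operator bounds.** Let $X$ map states to symmetric $(p+1)\times(p+1)$ matrices. Define the norm $\|X\|_\star$ as the least $K$ such that $\max_s\|X(s)\|\le K$ and $\mathbb E_\pi\|X(s_k)z\|^2\le K^2|z|_S^2$ for all $z$. Let $\Pi$ denote averaging under $\pi$, and define

$$(\mathcal TX)(s):=\mathbb E\big[-\hat A_k^\top X(s_k')-X(s_k')\hat A_k+\alpha\hat A_k^\top X(s_k')\hat A_k\ \big|\ s_k=s\big].$$

Suppose that $\max_s\|X(s)\|\le K$ and $\mathbb E_\pi(\hat\phi_k^\top X(s_k')z)^2\le K^2|z|_S^2$ for all $z$. By (10) and Jensen's inequality, the three terms of $\mathcal TX$ contribute at most $3K$, $3K$ and $9\alpha K$ to each of the two bounds defining the norm. Hence $\|\mathcal TX\|_\star\le7K$.

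The supposition holds for every $X$ with $K=\|X\|_\star$. By (9), it also holds for the constant function $\hat Y:=\operatorname{diag}(Y,0)$ with $K=c$. Thus

$$\|\mathcal TX\|_\star\le7\|X\|_\star,\qquad\|\mathcal T\hat Y\|_\star\le7c,\qquad|z^\top(\Pi\mathcal TX)z|\le7\|X\|_\star|z|_S^2. \tag{11}$$

The last inequality follows from (10) and Cauchy–Schwarz.

Next, let $\mathcal G:=\sum_{j\ge0}(P^j-\Pi)$, so that $(I-P)\mathcal G=I-\Pi$. Submultiplicativity of the total variation distance between rows [14, Chapter 4] gives $\sum_{s'}|P^j(s,s')-\pi(s')|\le2\cdot4^{-\lfloor j/\tau\rfloor}$. For a vector-valued function $u$, Cauchy–Schwarz then gives

$$\|(P^j-\Pi)u(s)\|^2\le2\cdot4^{-\lfloor j/\tau\rfloor}\sum_{s'}\big(P^j(s,s')+\pi(s')\big)\|u(s')\|^2.$$

So $P^j-\Pi$ has norm at most $2\cdot2^{-\lfloor j/\tau\rfloor}$ on both $L^\infty$ and $L^2(\pi)$. Summing over $j$ shows that $\|\mathcal GX\|_\star\le4\tau\|X\|_\star$.

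**4) The state-dependent correction.** The operator $\alpha\mathcal G\mathcal T$ has norm at most $28\alpha\tau\le1/2$. Hence the equation $U=\alpha\mathcal G\mathcal T(\hat Y+U)$ has a solution, and (11) gives $\|U\|_\star\le56\iota\le\varepsilon/4$.

Let $X:=\hat Y+U$. Then $(I-P)X=\alpha(I-\Pi)\mathcal TX$, and therefore

$$\mathbb E\big[(I-\alpha\hat A_k)^\top X(s_{k+1})(I-\alpha\hat A_k)\mid s_k\big]=(PX+\alpha\mathcal TX)(s_k)=X(s_k)+\alpha\Pi\mathcal TX.$$

The drift matrix $\Pi\mathcal TX$ does not depend on the state. By (10), (11) and then (8),

$$\begin{aligned}z^\top(\Pi\mathcal TX)z&\le-\theta^\top(A^\top Y+YA)\theta+(9\alpha c+392\iota)|z|_S^2\\&\le-2(1-\varepsilon)x\,\theta^\top Y\theta+401\iota\beta^2,\end{aligned}$$

where we used $401\iota\le2\varepsilon(1-\gamma)$.

**5) The recursion.** Put $V_k:=z_k^\top X(s_k)z_k+56\iota\beta^2$. The bound on $U$ gives

$$(1-\varepsilon/4)\,\theta_k^\top Y\theta_k\le V_k\le(1+\varepsilon/4)\,\theta_k^\top Y\theta_k+112\iota\beta^2.$$

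Since $(1-2\varepsilon)(1+\varepsilon/4)\le1-\varepsilon$, Step 4 implies

$$\mathbb EV_{k+1}\le(1-\lambda)\mathbb EV_k+(401\alpha+112\lambda)\iota\beta^2.$$

Iterate this, using $\alpha x\le\lambda<1$ and $x\le2$, to get

$$\mathbb E\|\theta_k\|^2\le\frac{2\chi}\varepsilon e^{-\lambda k}\|\theta_0\|^2+\frac{700\,\iota\beta^2}x. \tag{12}$$

Taking $\beta=0$ proves the bound on $\Gamma_k$.

Finally, write $\tilde\theta_k=\Gamma_k\tilde\theta_0+\xi_k$, where $\xi_k$ solves (1) from zero. Condition (3) remains true for $\chi=2$ and $\varepsilon=1/4$. Apply (12) to $\xi_k$ with these values and $\beta=b$. Then $\iota=64\alpha\tau/(1-\gamma)$ and $x\ge ap^{-\kappa}/6$. The second claim follows with $C=10^6$. ∎

## G Proof of Theorem 5

Use the problem of Appendix E with zero rewards and

$$n=\tau,\qquad L=\log\frac{128}{\alpha n\varepsilon^2},\qquad\eta=\frac{\varepsilon fq}{8\sqrt p}.$$

This choice is not circular, because $f$ does not depend on $\eta$. The stated lower bound on $a$ follows from $a\ge4q\eta/5$ and (6). Also, $\|r\|^2\le\alpha n\varepsilon^2f^2/8$.

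Put $\lambda:=2(1+4\varepsilon)\alpha hf$. Since $q\le1/40$, we have $\lambda\le\alpha\eta/4$. By (6), it suffices to prove that $\Lambda\le\lambda$.

**1) Reduction to one cycle.** Start the chain at $o$, and cut the trajectory at its successive visits $0=T_0<T_1<\cdots$ to $o$. The cycles are i.i.d. Let $\ell\in\{1,n+1\}$ be the length of a cycle, and let $I-Z$ be the product of the matrices $I-\alpha A_k$ along it. We will show that

$$\mathbb E\big[(1+\lambda\ell)(I-Z)vv^\top(I-Z)^\top\big]\succeq vv^\top. \tag{13}$$

Given (13), induction and the inequality $1+\lambda\ell\le e^{\lambda\ell}$ yield $\mathbb E[e^{\lambda T_j}\|\Gamma_{T_j}v\|^2]\ge1$ for every $j$. Summing over $j$ gives $\sum_ke^{\lambda k}\mathbb E\|\Gamma_kv\|^2=\infty$. As $\pi(o)>0$, this forces $\Lambda\le\lambda$.

As in Appendix E, it is enough to test (13) on vectors $y=v+z$ with $z=\sum_iz_iu_i$. Expanding the square shows that it suffices to prove

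$$D:=2y^\top\mathbb E[(1+\lambda\ell)Z]v-\mathbb E(y^\top Zv)^2\le\lambda\bar\ell. \tag{14}$$

**2) Alternating paths.** On such a path, $Z=\varpi gg^\top$ with $\varpi:=1-\prod_t(1-\alpha c_t)$. Since $\alpha\bar c\le1$, we have $\alpha\bar c/2\le\varpi\le\alpha\bar c$. Recall that $Jv=v$, and note that $\lambda(n+1)\le1$. These paths therefore contribute $\alpha q\eta\,\vartheta\varepsilon fv$ to $\mathbb E[(1+\lambda\ell)Z]v$, for some $\vartheta\in[0,2]$.

With $K:=\alpha n\varepsilon f/16$, they also give

$$\mathbb E(y^\top Zv)^2\ge\frac{q\eta\varepsilon f\varpi^2}{2\bar c}\sum_i\nu_iz_i^2\ge\alpha q\eta K\Big(z_1^2+\frac{\|z\|^2}p\Big).$$

**3) Rotating paths.** On such a path, $\|A_k\|\le2\eta$. Put $t:=2\alpha\eta n\le1$. Expanding the product gives

$$\Big\|Z-\alpha\sum A_k\Big\|\le e^t-1-t\le t^2,\qquad\|Z\|\le2t,$$

where the sum runs over the path. Also $\lambda\ell\le t/4$. Thus $(1+\lambda\ell)Z$ differs from $\alpha\sum A_k$ by at most $2t^2$ in norm.

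The rotating paths have total probability at most $1/(4n)$. Their contribution to $\mathbb E[(1+\lambda\ell)Z]v$ is therefore

$$\alpha q\eta(A^\circ v+r')=\alpha q\eta(fv+r+r'),\qquad\|r'\|\le\frac{2\alpha n\eta}q=\frac{\alpha n\varepsilon f}{4\sqrt p}.$$

**4) Combining the bounds.** Cycles of length one have $Z=0$. Steps 2 and 3 thus give

$$\begin{aligned}\frac D{\alpha q\eta}&\le2(1+2\varepsilon)f+2\|r\|(1+|z_1|)+2\|r'\|(1+\|z\|)-Kz_1^2-\frac Kp\|z\|^2\\&\le2(1+2\varepsilon)f+2\|r\|+2\|r'\|+\frac{\|r\|^2}K+\frac{p\|r'\|^2}K.\end{aligned}$$

Since $\alpha n\le1/2$, the last four terms are at most $\varepsilon f/2$, $\varepsilon f/4$, $2\varepsilon f$ and $\varepsilon f/2$, respectively. Hence $D\le2(1+4\varepsilon)\alpha q\eta f=\lambda\bar\ell$, which is (14). ∎

## H Proofs of Propositions 1 and 2

The function $F$ is increasing and concave, with $F(0)=0$. So for all $p$, $\gamma$ and $L,t>0$,

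$$\min\{1,t\}\le F(tL)/F(L)\le\max\{1,t\}. \tag{15}$$

For Proposition 1, put $L_0:=\log(1/\alpha)$. Theorem 2 with $\chi=1/(\alpha L_0)$ shows that every problem satisfies

$$\frac\Lambda{2\alpha a}\ge\frac{F(L_0-\log L_0)}{1+2/L_0}.$$

Now apply Theorem 3(a) with $\varepsilon=1/L_0$. The quantity subtracted from $1$ there is at most $\alpha$, so the resulting problem satisfies

$$\frac\Lambda{2\alpha a}\le\frac{e^{4/L_0}}{1-\alpha}\,F(L_0+2\log L_0+\log32).$$

By (15), both right sides equal $(1+O(\log L_0/L_0))F(L_0)$, with absolute implied constants.

For Proposition 2, put $L_0:=\log(1/(\alpha\tau))$. Apply Theorem 4 with $\varepsilon=1/L_0$ and with $\chi$ giving equality in (3). Since $\gamma$ is fixed, $\log\chi=L_0-O(\log L_0)$. By (15), every problem satisfies $\Lambda/(2\alpha a)\ge(1-o(1))F(L_0)$.

For the reverse inequality, apply Theorem 5 with

$$\varepsilon=\max\Big\{\frac1{L_0},\ \frac{\log(2p)}{\tau\sqrt{1-\gamma^2}}\Big\},$$

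which tends to zero. The argument of $F$ in that theorem is at most $L_0+2\log L_0+\log128$. By (15), the resulting problem satisfies $\Lambda/(2\alpha a)\le(1+o(1))F(L_0)$. ∎
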